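# Bounding Determinants and Permanents of Lifts of Planar Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vontobel conjectured that every degree-$M$ lift of a non-negative matrix $\theta$ satisfies $\operatorname{perm}(\theta^{\uparrow\mathbf P})\le\operatorname{perm}(\theta)^M$. We prove a determinantal form of this inequality for every $\theta$ whose support graph is planar. If each entry $\theta_{ij}$ is replaced by any complex $M\times M$ block of operator norm at most $\theta_{ij}$, the resulting determinant has modulus at most $\operatorname{perm}(\theta)^M$. The bound is attained for every such $\theta$ and every $M$. For planar $\theta$, it follows that the conjecture holds for all planar lifts, more generally for all Pfaffian lifts, and up to a factor $2^g$ for all lifts of genus $g$. For arbitrary $\theta$, it holds for all planar lifts of odd degree. The conjecture for unrestricted lifts remains open.

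**Index Terms:** Block determinants, graph covers, matrix lifts, permanents, planar graphs.

## I. Introduction

### A. Permanents and determinants of lifts

A degree-$M$ lift $\theta^{\uparrow\mathbf P}$ of a non-negative $m\times m$ matrix $\theta$ has blocks $\theta_{ij}P_{ij}$, where the $P_{ij}$ are $M\times M$ permutation matrices. Lifts describe protograph-based codes, and averages of their permanents define the Bethe permanent. Vontobel [1, Conjecture 51] conjectured that no lift has a larger permanent than $M$ disjoint copies of $\theta$:

$$\operatorname{perm}(\theta^{\uparrow\mathbf P})\le\operatorname{perm}(\theta)^M.\tag{1}$$

Smarandache and Haenggi [2] proposed a proof based on splitting the exponent matrix of each term on the left into $M$ permutation matrices. Huang, Kashyap and Vontobel [3] report that this proof is incomplete.

We use exponent matrices in a different way. Our main result is that, if the support graph of $\theta$ is planar, then

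$$\big|\det\big((\theta_{ij}U_{ij})_{i,j}\big)\big|\le\operatorname{perm}(\theta)^M\tag{2}$$

for all complex $M\times M$ matrices $U_{ij}$ of operator norm at most $1$. The size and the weights of $\theta$ are arbitrary, and the blocks need not commute. For fully indecomposable planar $\theta$ we also find all cases of equality.

For planar $\theta$, inequality (2) gives (1) whenever the permanent of the lift is the determinant of a signing of it. This includes lifts of every degree whose permutations generate the full symmetric group. For the other lifts of a planar matrix, (2) gives (1) up to a factor that depends only on the genus of the lift.

The proof removes one block at a time. After a random rescaling, the effect of a block is bounded by a maximum over a single integer, its exponent. The $M$ copies of $\theta$ can follow these choices of exponents without loss, provided the exponent matrix can be split into permutation matrices while it is still being read. Planarity provides such a splitting.

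### B. Related work

Inequality (1) is known for the all-one matrix [1]. It is also known for $M=2$, and hence for iterated 2-lifts, by work of Csikvári [4] (see also [5]). Its average over all lifts is proved in [3]. For an arbitrary lift, the bounds of Gurvits [6] and of Anari and Rezaei [7], together with [1, Lemma 54], give (1) up to a factor $2^{mM/2}$. Ruozzi [8] proved the analogue of (1) for log-supermodular graphical models.

For $M=1$, inequality (2) is the triangle inequality, and its tightness is Kasteleyn's theorem [9]. Lieb and Loss [10] studied this case as the problem of choosing magnetic fluxes to maximize a determinant. For blocks in $SU(2)$, inequality (2) follows from Kenyon's double-dimer formula [11]. Douglas, Kenyon and Shi [12] expand the determinant in (2), for every $M$, as a sum of traces of webs. To our knowledge, (2) is new for each $M\ge3$.

Our proof borrows several ideas. The splitting uses the height function of planar dimers [13], reduced modulo $M$. Its causality is a form of lossless online rounding, in the sense of [14]. The random rescaling is the two-term Gumbel-max identity, which Hazan and Jaakkola [15] iterate to write partition functions as alternating expectations and maxima. The new step is to apply this identity to all singular values of a block with one common random variable.

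### C. Paper outline

Section II-A shows that (2) is tight. Sections II-B and II-C develop the two ingredients of the proof, and Section II-D combines them. Section II-E treats equality. Section II-F derives the bounds on permanents, and Section II-G gives an application to singular values. Section III concludes. The appendix shows that the analogue of (1) fails for real stable factor graphs.

### D. Notations and definitions

We write $[n]=\{1,\dots,n\}$ and $\mathbb Z_M=\mathbb Z/M\mathbb Z$. The operator norm is $\|\cdot\|$, and $s_1(X)\ge s_2(X)\ge\cdots$ are the singular values of $X$. A *contraction* is a matrix of norm at most $1$. The empty matrix has determinant $1$, and $\log0=-\infty$.

**Definition 1.** The *support graph* $G(\theta)$ of a non-negative square matrix $\theta$ has a vertex for each row and a vertex for each column. Its edge set is $E=\{(i,j):\theta_{ij}>0\}$. Thus

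$$\operatorname{perm}(\theta)=\sum_F\prod_{e\in F}\theta_e,$$

where $F$ runs over the perfect matchings of $G(\theta)$. We call $\theta$ *planar* if $G(\theta)$ is planar. The *genus* of $\theta$ is the sum of the orientable genera of the components of $G(\theta)$.

We call $\theta$ *Pfaffian* if there are signs $\varepsilon_{ij}=\pm1$ such that all non-zero terms of $\det(\varepsilon_{ij}\theta_{ij})$ have the same sign. Such signs are *Kasteleyn signs*. Every planar matrix is Pfaffian [9].

**Definition 2.** Let $\mathbf U=(U_{ij})$ be an $m\times m$ array of $M\times M$ contractions. We write $\theta^{\uparrow\mathbf U}=(\theta_{ij}U_{ij})_{i,j}$. The symbol $\mathbf P$, and the word *lift*, are reserved for arrays of permutation matrices.

## II. The Determinant of a Matrix Lift

### A. Tightness of the bound

**Lemma 3.** *Let $\theta$ have Kasteleyn signs $\varepsilon_{ij}$, and let $U_{ij}=\varepsilon_{ij}A_iB_j$ on $E$, where the $A_i$ and $B_j$ are unitary. Then $|\det\theta^{\uparrow\mathbf U}|=\operatorname{perm}(\theta)^M$.*

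*Proof.* Up to block-diagonal unitary factors on both sides, $\theta^{\uparrow\mathbf U}$ equals $(\varepsilon_{ij}\theta_{ij})\otimes I_M$. ∎

### B. Causal decompositions of exponent matrices

Following [2], an *exponent matrix* of degree $M$ is a non-negative integer matrix with all row and column sums equal to $M$. We require it to vanish outside $E$. By the Birkhoff–von Neumann theorem, it is a sum of $M$ permutation matrices. We need to assign each entry to its summands before the later entries are known.

**Definition 4.** A *causal decomposition* of degree $M$ for $\theta$ consists of an ordering $e_1,\dots,e_n$ of $E$ and sets

$$J_t=J_t(k_1,\dots,k_t)\subseteq\mathbb Z_M,\qquad t\in[n],\quad k_1,\dots,k_t\in\{0,\dots,M\},$$

with two properties:

1. $|J_t|=k_t$.
2. If $k_1,\dots,k_n$ are the entries of an exponent matrix at $e_1,\dots,e_n$, then $\{e_t:c\in J_t\}$ is a perfect matching for every $c\in\mathbb Z_M$.

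**Lemma 5.** *A planar matrix has a causal decomposition of every degree, and any edge can be taken as $e_1$.*

*Proof.* Draw $G(\theta)$ in the plane and direct each edge from its row to its column. An edge $e$ has a left face $\lambda(e)$ and a right face $\rho(e)$, which may coincide. The dual graph is connected. Starting from any $e_1$, we can therefore order the edges so that every later edge shares a face with an earlier one.

We assign heights in $\mathbb Z_M$ to the faces, starting with $h(\lambda(e_1))=0$. When $k_t$ is read, at least one side of $e_t$ already has a height. If the other side has none, define it by

$$h(\rho(e_t))=h(\lambda(e_t))+k_t.\tag{3}$$

Heights already assigned are never changed. Put

$$J_t=\{h(\lambda(e_t))+1,\dots,h(\lambda(e_t))+k_t\}.$$

This set has $k_t$ elements and depends only on $k_1,\dots,k_t$.

Suppose now that the $k_t$ form an exponent matrix. The net outflow at each vertex is $\pm M$, so they define a circulation with values in $\mathbb Z_M$. A circulation is a sum of circulations on simple cycles. Each of those is the jump, across the edges, of a function that is constant on either side of the cycle. Hence some function $h^*$ on the faces satisfies (3) on every edge. Normalize it by $h^*(\lambda(e_1))=0$. Induction on $t$ gives $h=h^*$, so $h$ satisfies (3) on every edge.

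Going clockwise around a row vertex, or counterclockwise around a column vertex, we cross each incident edge from left to right. By (3), the corresponding sets $J_t$ are consecutive intervals of $\mathbb Z_M$. Their lengths add up to $M$, so they partition $\mathbb Z_M$. Every $c$ thus occurs exactly once at every vertex. ∎

**Example 6.** Let $\theta$ be a $3\times3$ matrix whose only zero entry is $\theta_{21}$. Its support graph is planar and has four faces. Take $M=7$ and read the following exponent matrix from [2] row by row. In a suitably oriented drawing, the faces receive the heights $0,3,5,1$, and we obtain

$$\begin{bmatrix}3&2&2\\0&3&4\\4&2&1\end{bmatrix}\longmapsto
\begin{bmatrix}\{1,2,3\}&\{4,5\}&\{6,7\}\\ \emptyset&\{6,7,1\}&\{2,3,4,5\}\\ \{4,5,6,7\}&\{2,3\}&\{1\}\end{bmatrix}.$$

Each residue appears once in every row and once in every column.

### C. Removing one block from a determinant

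Let $Y$ be a positive random variable with $\Pr(Y>y)=1/(1+y)$. Then $\log Y$ is integrable and symmetric about $0$.

**Lemma 7.** *For all $\alpha,\beta\ge0$, we have $\mathbb E\log\max(\alpha,\beta Y)=\log(\alpha+\beta)$.*

*Proof.* If $\alpha\beta=0$, use $\mathbb E\log Y=0$. Otherwise put $s=\beta/\alpha$ and compute

$$\mathbb E\log\max(1,sY)=\int_0^\infty\frac{du}{1+e^u/s}=\log(1+s).\qquad∎$$

Let $B$ be a square matrix partitioned into blocks, which may be rectangular. Fix a block position $(i,j)$, of size $p\times q$. For $0\le k\le\min(p,q)$, a *$k$-compression* of $B$ at $(i,j)$ is obtained in two steps:

1. Multiply block row $i$ on the left, and block column $j$ on the right, by unitary matrices.
2. Delete the first $k$ rows of block row $i$ and the first $k$ columns of block column $j$.

A compression does not increase the norm of any block. Let $d_k(B)$ be the largest modulus of the determinant of a $k$-compression. By compactness, $d_k$ is a continuous function of $B$. Note that $d_0(B)=|\det B|$.

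**Lemma 8.** *Let $w>0$, and let $A$ be obtained from $B$ by adding a matrix $C$ with $\|C\|\le w$ to block $(i,j)$. Then*

$$\log|\det A|\le\mathbb E\log\max_{0\le k\le\min(p,q)}(wY)^k\,d_k(B).\tag{4}$$

*Proof.* Assume first that $B$ is invertible. Let $R$ be the $q\times p$ block of $B^{-1}$ in position $(j,i)$, and write $s_l=s_l(R)$. Sylvester's determinant identity gives $\det A=\det B\cdot\det(I+CR)$.

For a square matrix $X$, we have $\det(I+X)=\sum_k\operatorname{tr}\Lambda^kX$, where $\Lambda^kX$ is the $k$th compound matrix. The modulus of a trace is at most the sum of the singular values, so $|\det(I+X)|\le\prod_l(1+s_l(X))$. Since $s_l(CR)\le ws_l$, Lemma 7 yields

$$\begin{aligned}
\log|\det A|&\le\log|\det B|+\sum_l\log(1+ws_l)\\
&=\mathbb E\log\Big(|\det B|\prod_l\max(1,wYs_l)\Big)\\
&=\mathbb E\log\max_k\,(wY)^k\,|\det B|\,s_1\cdots s_k.
\end{aligned}$$

The last step holds because the $s_l$ are in decreasing order.

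Choose the two unitary matrices of a compression so that they bring $R$ to diagonal form, with diagonal $s_1,s_2,\dots$. The leading $k\times k$ minor of this block of the inverse is then $s_1\cdots s_k$. By Jacobi's identity for complementary minors, the corresponding $k$-compression has a determinant of modulus $|\det B|\,s_1\cdots s_k$. This number is therefore at most $d_k(B)$, which proves (4).

If $B$ is singular, approximate it by invertible matrices. By continuity, (4) holds with $d_k(B)+\delta$ in place of $d_k(B)$, for every $\delta>0$. Let $\delta$ decrease to $0$ and use monotone convergence. ∎

### D. Upper bounding the determinant

We can now prove the main result.

**Theorem 9.** *Let $\theta$ be a non-negative square matrix that is planar or, more generally, has a causal decomposition of degree $M$. Then every array $\mathbf U$ of $M\times M$ contractions satisfies*

$$|\det\theta^{\uparrow\mathbf U}|\le\operatorname{perm}(\theta)^M.$$

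*Proof.* Fix a causal decomposition, using Lemma 5 in the planar case. For $F\subseteq\{e_1,\dots,e_t\}$, let

$$Z_t(F)=\sum_{F'}\prod_{e\in F'}\theta_e,$$

where $F'$ runs over the subsets of $\{e_{t+1},\dots,e_n\}$ for which $F\cup F'$ is a perfect matching. Then $Z_0(\emptyset)=\operatorname{perm}(\theta)$. For $F\subseteq\{e_1,\dots,e_{t-1}\}$ we have

$$Z_{t-1}(F)=Z_t(F)+\theta_{e_t}Z_t(F\cup\{e_t\}).\tag{5}$$

Given non-negative integers $k_1,\dots,k_t$, define for each vertex $v$

$$b_v=M-\sum_{s\le t,\ v\in e_s}k_s.$$

We consider only sequences for which all $b_v\ge0$. Call a block matrix $A$ *admissible* for $(k_1,\dots,k_t)$ if:

- the block row or block column of each vertex $v$ has size $b_v$;
- $\|A_{ij}\|\le\theta_{ij}$ for all $i,j$;
- the blocks at $e_1,\dots,e_t$ are zero.

Such a matrix is square, of order $mM-k_1-\dots-k_t$. We claim that it satisfies

$$|\det A|\le\prod_{c\in\mathbb Z_M}Z_t(F_c),\qquad F_c=\{e_s:s\le t,\ c\in J_s\}.\tag{6}$$

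The theorem is the case $t=0$. We prove (6) by downward induction on $t$.

If $t=n$, all entries of $A$ vanish, so $\det A=0$ unless $A$ is empty. If $A$ is empty, all $b_v$ are zero and the $k_s$ form an exponent matrix. Every $F_c$ is then a perfect matching, and both sides of (6) equal $1$.

Assume (6) for $t$. Let $A$ be admissible for $(k_1,\dots,k_{t-1})$, with associated sets $F_c$. Put

$$w=\theta_{e_t},\qquad\alpha_c=Z_t(F_c),\qquad\beta_c=w\,Z_t(F_c\cup\{e_t\}).$$

Let $B$ be $A$ with its block at $e_t$ set to zero. Every $k$-compression of $B$ at $e_t$ is admissible for $(k_1,\dots,k_{t-1},k)$. By causality, appending $k$ leaves $J_1,\dots,J_{t-1}$ unchanged. It only adds $e_t$ to the sets $F_c$ with $c\in J=J_t(k_1,\dots,k_{t-1},k)$. Since $|J|=k$, the induction hypothesis gives, for all $y>0$,

$$(wy)^kd_k(B)\le\prod_{c\notin J}\alpha_c\prod_{c\in J}(\beta_cy)\le\prod_{c\in\mathbb Z_M}\max(\alpha_c,\beta_cy).\tag{7}$$

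The right side does not depend on $k$. Lemma 8, Lemma 7 and (5) now give

$$\log|\det A|\le\sum_c\mathbb E\log\max(\alpha_c,\beta_cY)=\sum_c\log(\alpha_c+\beta_c)=\sum_c\log Z_{t-1}(F_c).$$

This is (6) for $t-1$. ∎

### E. The case of equality

A matrix $\theta$ is *fully indecomposable* if, after a permutation of its columns, its diagonal is positive and the digraph with arcs $\{i\to j:i\ne j,\ \theta_{ij}>0\}$ is strongly connected.

**Theorem 10.** *Let $\theta$ be planar and fully indecomposable, with Kasteleyn signs $\varepsilon_{ij}$. Equality holds in Theorem 9 if and only if there are unitary matrices $A_i,B_j$ with $U_{ij}=\varepsilon_{ij}A_iB_j$ for all $(i,j)\in E$.*

*Proof.* Lemma 3 gives one direction. Assume equality, and arrange that the diagonal of $\theta$ is positive.

We first show that equality persists when an off-diagonal entry $\theta_e$ is set to zero. Call the new matrix $\theta'$, and take $e_1=e$ in Lemma 5. In step $t=1$ of the preceding proof, $B=\theta'^{\,\uparrow\mathbf U}$. All $\alpha_c$ equal $\alpha=\operatorname{perm}(\theta')>0$, and all $\beta_c$ equal a common value $\beta$. Equality in Theorem 9, together with (4) and (7), forces

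$$\max_k\,(\theta_ey)^kd_k(B)=\max(\alpha,\beta y)^M$$

for almost every $y>0$. Letting $y\to0$ gives $|\det B|=\alpha^M$, as required. Since $\theta'$ is again planar with positive diagonal, this step can be repeated.

Put $V_{ij}=\varepsilon_{ij}U_{ij}$. Keeping only the diagonal of $\theta$, we find $|\det V_{ii}|=1$ for all $i$. A contraction whose determinant has modulus $1$ is unitary. After multiplying the block rows by unitary matrices, we may therefore assume $V_{ii}=I$.

Next keep only the diagonal and one directed cycle $i_1\to\dots\to i_\ell\to i_1$. The permanent now has two terms, $\mu$ and $\nu$, both positive. Their signs in the Kasteleyn determinant agree, so

$$\big|\det\big(\mu I+\nu V_{i_1i_2}\cdots V_{i_\ell i_1}\big)\big|=(\mu+\nu)^M.$$

All eigenvalues of the contraction $V_{i_1i_2}\cdots V_{i_\ell i_1}$ must then equal $1$. Hence this product is $I$, and each factor is unitary.

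It follows that the product of the $V_{ij}$ along any closed directed walk is $I$. By strong connectivity, the product $B_j$ along a directed walk from $1$ to $j$ does not depend on the walk. Thus $V_{ij}=B_i^{-1}B_j$ on $E$. ∎

**Remark 11.** Theorems 9 and 10 extend the determinant maximization of Lieb and Loss [10] from magnetic phases to $U(M)$ gauge fields. On a planar bipartite graph, with arbitrary hopping amplitudes, no such field gives a larger determinant than the Kasteleyn flux.

### F. Bounding the permanent of a lift

We use two published results.

- **Genus formula** [16]–[18]. Suppose the support graph of a non-negative square matrix is connected and has genus $g$. Then its permanent is $2^{-g}$ times a signed sum of $4^g$ determinants, each obtained by changing the signs of some entries.
- **Parity of planar covers** [19]. If a finite connected planar graph covers a non-planar graph, the degree of the cover is even.

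**Theorem 12.** *Let $\theta$ be planar, and let $\theta^{\uparrow\mathbf P}$ be a lift of degree $M$.*

*(a) If the lift is Pfaffian, in particular if it is planar, then*

$$\operatorname{perm}(\theta^{\uparrow\mathbf P})\le\operatorname{perm}(\theta)^M.$$

*If moreover $\theta$ is fully indecomposable, equality holds exactly when the lift consists of $M$ disjoint copies of $\theta$.*

*(b) If the lift has genus $g$, then*

$$\operatorname{perm}(\theta^{\uparrow\mathbf P})\le2^g\operatorname{perm}(\theta)^M.$$

*Proof.* Changing signs of entries of $\theta^{\uparrow\mathbf P}$ produces a matrix $\theta^{\uparrow\mathbf U}$ in which each $U_{ij}$ is a signed permutation matrix. Theorem 9 applies to it, and this proves the inequality in (a).

In the case of equality, Theorem 10 shows that the product of the blocks $U_{ij}^{\pm1}$ around each cycle of $G(\theta)$ is $\pm I$. The underlying permutation is the identity, so the cover is trivial. The converse is clear.

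For (b), we may assume that the lift has a perfect matching. Apply the genus formula to each component and choose the signing whose determinant has the largest modulus. Together these signings give $\operatorname{perm}(\theta^{\uparrow\mathbf P})\le2^g|\det\theta^{\uparrow\mathbf U}|$. Now apply Theorem 9. ∎

In odd degree, no hypothesis on $\theta$ is needed for planar lifts.

**Corollary 13.** *Inequality (1) holds for every planar lift of odd degree of every non-negative square matrix.*

*Proof.* The components of the lift over a given component of $G(\theta)$ have degrees that add up to $M$. One of these degrees is odd, so the given component is planar by [19]. Apply Theorem 12(a). ∎

The genus can be bounded directly from $\mathbf P$. Let $G(\theta)$ be connected and drawn in the plane. For a face $f$, let $\pi_f$ be the product of the permutations $P_{ij}^{\pm1}$ along its boundary.

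**Corollary 14.** *In this setting, suppose that $\pi_f$ differs from the identity for at most $r$ faces, where $r\ge2$. Then, whatever the size of $\theta$,*

$$\operatorname{perm}(\theta^{\uparrow\mathbf P})\le2^{(r-2)(M-1)/2}\operatorname{perm}(\theta)^M.$$

*Proof.* Consider a component of the lift, of degree $d$. Let $z_f$ be the number of cycles of $\pi_f$ on its sheets. Attaching a disc for each such cycle embeds the component in a closed orientable surface. By Euler's formula, the genus $g'$ of this surface satisfies

$$2g'=\sum_f(d-z_f)-2(d-1)\le(r-2)(d-1).\tag{8}$$

Sum over the components and apply Theorem 12(b). ∎

**Example 15.** Let $\theta$ be as in Example 6, and let $M\ge3$. Take $P_{11}=(1\ 2)$ and $P_{22}=(2\ 3\ \cdots\ M)$, and let all other blocks be identities. The lift is connected, and its monodromy group is the full symmetric group, so it is not an iterated 2-lift. Two faces carry a transposition and the other two carry an $(M-1)$-cycle. By (8),

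$$2g'=2+2(M-2)-2(M-1)=0.$$

The lift is planar, and Theorem 12(a) gives (1) with strict inequality.

### G. Products of totally non-negative matrices

Theorem 9 also controls singular values. A matrix is *totally non-negative* if all its minors are non-negative.

**Corollary 16.** *Let $T_1,\dots,T_L$ be totally non-negative $m\times m$ matrices. Let $V_1,\dots,V_L$ be block-diagonal contractions with $m$ blocks of size $M\times M$. Put $T=T_1\cdots T_L$ and*

$$\widetilde T=(T_1\otimes I_M)V_1\cdots(T_L\otimes I_M)V_L.$$

*Then $\prod_{l\le k}s_l(\widetilde T)\le\prod_{l\le k}s_l(T\otimes I_M)$ for all $k\in[mM]$.*

*Proof.* Every square totally non-negative matrix is a product of non-negative bidiagonal matrices [20]. We may thus assume that the $T_l$ are bidiagonal and that $L\ge2$. Let $\theta$ have $L$ identity blocks on its diagonal and $T_l$ in block position $(l,l+1)$, taken cyclically. Its support graph can be drawn layer by layer on a cylinder, so it is planar.

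For a square submatrix of a non-negative bidiagonal matrix, the permanent equals the determinant. The Cauchy–Binet formula therefore gives $\operatorname{perm}(\theta)=\det(I+T)$. Replace each $T_l$ in $\theta$ by $\pm(T_l\otimes I_M)V_l$, with suitable signs, and each identity block by $I_{mM}$. Theorem 9 yields

$$|\det(I+\widetilde T)|\le\det(I+T)^M.$$

Apply this to $(y^2\widetilde T\widetilde T^*)^N$, which is a product of the same kind. Taking $2N$th roots and letting $N\to\infty$, we obtain

$$\prod_l\max\big(1,y\,s_l(\widetilde T)\big)\le\prod_l\max\big(1,y\,s_l(T\otimes I_M)\big)\qquad(y>0).$$

Choose $y=1/s_k(T\otimes I_M)$. If this singular value is zero, let $y\to\infty$. ∎

## III. Conclusions

For a planar matrix $\theta$, the largest modulus of a determinant with $M\times M$ blocks of norms at most $\theta_{ij}$ is exactly $\operatorname{perm}(\theta)^M$. This proves Vontobel's conjecture for Pfaffian lifts of planar matrices and for all planar lifts of odd degree.

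We have not proved the full conjecture. Even for planar $\theta$, the factor $2^g$ remains for lifts that are not Pfaffian. Nor do we obtain the term-by-term comparison sought in [2]. It is also open whether (2) holds for all non-negative matrices, since our proof needs a causal decomposition.

## Appendix: The Lifting Inequality Fails for Real Stable Factor Graphs

A real polynomial is *real stable* if it has no zero with all variables in the open upper half-plane. Straszak and Vishnoi [21] extended the Bethe lower bound from permanents to bipartite normal factor graphs whose local functions have real stable generating polynomials. The following example shows that this hypothesis alone cannot settle the remaining cases of (1).

**Example 17.** Join two disjoint 4-cycles by a bridge $b$. Give each of the nine edges a variable $x_e\in\{0,1\}$, and put $\sigma_e=2x_e-1$. Fix $0<\tau<1/2$. A node of degree two, with edges $e,f$, has the local function $1-\tau\sigma_e\sigma_f$. A node of degree three, with edges $b,e,f$, has the local function $1-\tau\sigma_b(\sigma_e+\sigma_f)$. All these functions are positive.

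With $u_e=(z_e-1)/(z_e+1)$, the generating polynomials are $\prod(1+z_e)$ times $1-\tau u_eu_f$ and $1-\tau u_b(u_e+u_f)$, respectively. The map $z\mapsto u$ preserves the open upper half-plane, and a product of two points of that half-plane is never a positive real number. Both polynomials are therefore real stable.

Expand the product of the local functions of a degree-$M$ cover and sum over all variables. The result is $2^{9M}\sum_F\tau^{|F|}$. Here $F$ runs over the edge sets formed by vertex-disjoint cycles that use a lift of $b$ at every node of degree three they visit. All signs are positive because the graph is bipartite.

In the base graph only $F=\emptyset$ qualifies, so its partition function is $Z=2^9$. Every 2-cover thus has partition function at least $Z^2$. If both 4-cycles lift to 8-cycles, four cycles of length ten also qualify, and the partition function is $Z^2(1+4\tau^{10})$. Hence the analogue of (1) fails, and so does its average over all 2-covers.
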